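\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\W}{\Omega}
\newcommand{\ga}{\gamma}
\newcommand{\lam}{\lambda}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\conv}{conv}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Hybrid Attitude Observer on SO(3) with the Largest Possible Tolerance to Direction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which errors in direction measurements can be tolerated by a global attitude observer whose estimate moves continuously on the special orthogonal group. The angular errors lie in a known compact set that is closed under reducing errors, which covers both bounded noise and intermittent sensor faults. The gyro has an unknown constant bias and noise with a known positive bound. We show that there are exactly three types of error sets. For the first type, the attitude error can be kept below $120^\circ$ after a fixed time, and we find the optimal bound. For the second, every observer can be forced into a $180^\circ$ error arbitrarily late, although the error can eventually be kept away from $180^\circ$ on each trajectory. For the third, even this is impossible. One hybrid observer design gives both positive results, for all initial estimates and all biases, with a number of jumps bounded in terms of the error set and the reference directions alone. With exact measurements it jumps once and converges exponentially at a prescribed rate.
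\end{abstract}

\section{Introduction}

Observers constructed on the special orthogonal group estimate the attitude of a rigid body from a biased gyro and from measurements of known directions. The complementary filter~\cite{Mahony} is almost globally asymptotically stable, and the topology of the group prevents a continuous vector field from having a globally asymptotically stable equilibrium~\cite{Bhat}. Wu, Kaufman and Lee~\cite{Wu} addressed this by switching among three error functions. Their main theorem asserts global asymptotic stability with finitely many jumps, when the directions are measured exactly.

That result has since been strengthened. Berkane, Abdessameud and Tayebi~\cite{BAT} obtained global exponential stability with hybrid observers on the group, and resets of the estimate were used in~\cite{BTreset}. Global convergence is also available from observers that evolve in a linear space~\cite{Batista,Martin,Chang}, and recent work treats scalar measurements~\cite{Melis}.

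Much less is known when the measurements are in error, although noise is the reason why hysteresis is used in the first place. Complementary filters have been shown to be input-to-state stable locally~\cite{BTiss}, or almost globally for suitably bounded disturbances~\cite{Wang}. A hybrid mechanism that lifts measured attitudes to quaternions is given in~\cite{Mayhew}, and ellipsoidal bounds on the attitude are propagated in~\cite{Sanyal}. To our knowledge, no earlier result gives a condition on the direction errors that is both necessary and sufficient for a global observer with a continuous estimate to keep track of the attitude.

The objective of this paper is to replace the assumption of exact measurements in~\cite{Wu} by such a condition. We prove that half-turn errors can eventually be avoided if and only if no reading is consistent with two attitudes a half turn apart. We also find a second obstruction, which can arise at a lower error level. If three attitudes consistent with one reading form a noncontractible triangle, then no observer has a uniform settling time. In the absence of both obstructions we determine the optimal uniform accuracy. The negative results apply to every deterministic causal observer with a continuous estimate. The positive results are obtained with a finite-dimensional hybrid observer that knows the error set and a bound on the gyro noise, but no bound on the bias or the angular velocity. Its state and gains are large, and we make no claim of computational efficiency.

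Several ingredients come from elsewhere. Detecting a half-turn error by a sign change along a lifted path is a standard argument, applied to static maps in~\cite{Xiang}. The condition on triangles is Harary's notion of balance~\cite{Harary}, and the same triangles mark the first change of homotopy type of Vietoris--Rips thickenings of projective spaces~\cite{Adams}. Estimation by the center of a consistent set is classical in optimal recovery~\cite{Micchelli}, and discarding hypotheses refuted by data is the principle of~\cite{Safonov}. The last stage of the observer is a complementary filter in a linear space, with the anti-windup term of~\cite{Hua}. The contributions here are the classification and the lifting mechanism that attains it.

Section II formulates the problem, and Section III states the classification. The observer is constructed in Section IV, and explicit thresholds for three sensor models follow in Section V. The main proofs are in the Appendix.

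\section{Problem Formulation}

The attitude $R\in\SO$ of a rigid body with body-fixed angular velocity $\W\in\Re^3$ satisfies
\begin{equation}
\dot R=R\hat\W,
\end{equation}
where $\hat xy=x\times y$. The Euclidean norm is $|\cdot|$, and $\|f\|_t=\sup_{[0,t]}|f|$. The distance $d(R,R')\in[0,\pi]$ is the rotation angle of $R^\T R'$.

We identify $\Re^4$ with the quaternions and $\Re^3$ with the pure quaternions. The conjugate of $x$ is $x^*$, its vector part is $\vect x$, and $x\cdot x'$ is the inner product. Let $\rho:\Sph^3\to\SO$ be the double cover. A continuous curve in $\SO$ has two continuous lifts, and the lifts $\pm q$ of $R$ satisfy $\dot q=\frac12q\W$. We use the identities
\begin{gather}
d(\rho(x),\rho(x'))=2\arccos|x\cdot x'|,\qquad x,x'\in\Sph^3,\label{eq:dist}\\
(x\W)\cdot x'=-x\cdot(x'\W),\qquad x,x'\in\Re^4,\label{eq:skew}\\
\angle\big(R^\T v,(\exp(\phi\hat u)R)^\T v\big)=2\arcsin\big(|\sin\tfrac\phi2|\,|u\times v|\big),\qquad u,v\in\Sph^2.\label{eq:angle}
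\end{gather}

There are $n$ known, fixed reference directions $v_1,\dots,v_n\in\Sph^2$, with repetitions allowed. A \emph{reading} is a tuple $y=(y_1,\dots,y_n)\in(\Sph^2)^n$. The attitude $R$ is \emph{consistent} with $y$ if
\begin{equation}
e(R,y)\triangleq\big(\angle(y_i,R^\T v_i)\big)_{i=1}^n\in\N.
\end{equation}
The known \emph{error set} $\N\subset[0,\pi]^n$ is nonempty and compact. We assume that $e\in\N$ and $0\le e'_i\le e_i$ for all $i$ imply $e'\in\N$. The gyro output is
\begin{equation}
\W_y=\W+\ga+w,\qquad |w(t)|\le\bar w,
\end{equation}
where $\ga\in\Re^3$ is constant and unknown, and $\bar w>0$ is known.

A \emph{run} is a choice of $R(0)$, $\ga$ and Borel functions $\W,w,y$ on $[0,\infty)$ such that $\W$ is locally bounded, $|w|\le\bar w$, and $R(t)$ is consistent with $y(t)$ for every $t$. An \emph{observer} is a deterministic rule that maps the data $(y,\W_y)$ to a continuous curve $\bar R$ in $\SO$, whose restriction to $[0,t]$ depends only on the data on $[0,t]$. The initial estimate is part of the rule. The attitude error is $\tilde\theta=d(\bar R,R)$, and the error of a bias estimate $\bar\ga$ is $\tilde\ga=\ga-\bar\ga$.

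The best asymptotic accuracy and the best uniform accuracy are
\begin{equation}
\Theta_a=\inf_{\text{observers}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}\tilde\theta(t),\qquad
\Theta_u=\inf_{\text{observers}}\ \limsup_{t\to\infty}\ \sup_{\text{runs}}\tilde\theta(t).
\end{equation}
They satisfy $\Theta_a\le\Theta_u\le\pi$, and the value $\pi$ is achieved by ignoring the data. We wish to decide when each is smaller than $\pi$, and to construct an observer that succeeds whenever this is so.

\section{Limits of Attitude Observers on $\SO$}

\subsection{Consistent Attitudes}

For a reading $y$, let $F(y)$ be the set of $x\in\Sph^3$ such that $\rho(x)$ is consistent with $y$. It satisfies $F(y)=-F(y)$, and the graph of $F$ is compact. Define the \emph{margin}
\begin{equation}
c=\min\{|x\cdot x'|:\ y\in(\Sph^2)^n,\ x,x'\in F(y)\}\in[0,1].\label{eq:c}
\end{equation}
Thus $2\arccos c$ is the largest distance between two attitudes consistent with one reading. It can be computed as follows.

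\begin{lem}\label{lem:pair}
Let $R\in\SO$, $u\in\Sph^2$ and $\theta\in[0,\pi]$. The attitudes $R$ and $\exp(\theta\hat u)R$ are consistent with a common reading if and only if there are $e,e'\in\N$ such that
\begin{equation}
2\arcsin\big(\sin\tfrac\theta2\,|u\times v_i|\big)\le e_i+e_i',\qquad i=1,\dots,n.\label{eq:pair}
\end{equation}
In that case there is a Borel map $\phi\mapsto y^\phi$, defined for $|\sin\frac\phi2|\le\sin\frac\theta2$, such that $R$ and $\exp(\phi\hat u)R$ are both consistent with $y^\phi$.
\end{lem}

\begin{proof}
Necessity follows from \eqref{eq:angle} and the triangle inequality. Conversely, join $R^\T v_i$ to $(\exp(\phi\hat u)R)^\T v_i$ by a shortest arc, using a fixed arc if they are antipodal. Its length $l_i$ is at most $e_i+e_i'$. Place $y_i^\phi$ on it at distance $\min\{e_i,l_i\}$ from the first endpoint. The two error vectors are then bounded entrywise by $e$ and $e'$.
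\end{proof}

Three points of $\Sph^3$ form an \emph{odd triple} if
\begin{equation}
(x_1\cdot x_2)(x_2\cdot x_3)(x_3\cdot x_1)<0.\label{eq:odd}
\end{equation}
This does not depend on the signs of the $x_j$. It says that the triangle of shortest geodesics through the three attitudes does not lift to a closed curve. A reading $y$ is \emph{balanced} if $F(y)$ is nonempty and contains no odd triple.

Suppose that $c>0$ and $y$ is balanced. Choose $x_0\in F(y)$, and let $S(y)=\{x\in F(y):x\cdot x_0>0\}$. Since there is no odd triple,
\begin{equation}
F(y)=S(y)\cup(-S(y)),\qquad x\cdot x'\ge c\quad\text{for all }x,x'\in S(y).\label{eq:half}
\end{equation}
The compact set $S(y)$ is determined up to sign. Let $\xi(y)$ be the point of least norm in its convex hull, and define
\begin{equation}
\mu=\inf\{|\xi(y)|:\ y\text{ is balanced}\}.
\end{equation}

\begin{lem}\label{lem:bal}
Let $c>0$.
\begin{itemize}
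\item[(i)] $\mu^2\ge(1+3c)/4$. For balanced $y$ and $x\in S(y)$, we have $x\cdot\xi(y)\ge|\xi(y)|^2$.
\item[(ii)] An exact reading $y_i=R^\T v_i$ is balanced, and $\rho(\xi(y)/|\xi(y)|)=R$.
\item[(iii)] There is $\epsilon_0>0$ such that $y$ is balanced whenever $R$ is consistent with $y$ and $\max_ie_i(R,y)\le\epsilon_0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The second assertion is the optimality condition for $\xi$. By \eqref{eq:half}, $\xi\ne0$. It lies in a supporting hyperplane, so Carath\'eodory's theorem makes it a convex combination $\sum_{j=1}^4\omega_jx_j$ of points of $S(y)$. As in Jung's theorem, $|\xi|^2\ge c+(1-c)\sum\omega_j^2\ge(1+3c)/4$.

(ii) Let $\rho(q)=R$ and $S=\{x\in F(y):x\cdot q>0\}$, so that $F(y)=S\cup(-S)$. By \eqref{eq:angle}, if $\exp(\theta u/2)q\in S$ with $0\le\theta<\pi$, then $\exp(\phi u/2)q\in S$ for $|\phi|\le\theta$. Hence $S$ is connected. The inner product does not vanish on $S\times S$, so it is positive there, and $y$ is balanced. Also, the isometry $x\mapsto2(x\cdot q)q-x$ preserves $S$. It therefore fixes $\xi$, which must be a multiple of $q$.

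(iii) For an odd triple in $F(y)$, the product in \eqref{eq:odd} is at most $-c^3$. The readings with an odd triple thus form a compact set. By (ii), it is disjoint from the compact set of exact readings.
\end{proof}

\subsection{Classification of Error Sets}

For comparison, we first recall the theorem to be improved. It is not used in any proof below.

\begin{prop}[{\cite[Proposition 2]{Wu}}]\label{prop:old}
Suppose that $n>2$ distinct reference directions are measured exactly and $w=0$. For the three-mode observer of~\cite{Wu}, with the parameters and hysteresis gap specified there, $(\bar R,\bar\ga)=(R,\ga)$ is globally asymptotically stable and only finitely many jumps occur.
\end{prop}

The argument in~\cite{Wu} also assumes that $\W$ and $\dot\W$ are bounded. To treat an arbitrary error set, we say that $\N$ is of
\begin{itemize}
\item \emph{type I} if $c>0$ and no $F(y)$ contains an odd triple;
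\item \emph{type II} if $c>0$ and some $F(y)$ contains an odd triple;
\item \emph{type III} if $c=0$.
\end{itemize}

\begin{prop}\label{prop:main}
Consider the model of Section II, with any $\bar w>0$.
\begin{itemize}
\item[(i)] For type I, $\ \Theta_u=2\arccos\mu<2\pi/3$.
\item[(ii)] For type II, $\ \arccos c\le\Theta_a\le2\arccos c<\pi$, but $\Theta_u=\pi$. For every observer and every $T$, there is a run with $\ga=0$ on which $\tilde\theta(t)=\pi$ at some $t\ge T$.
\item[(iii)] For type III, $\ \Theta_a=\Theta_u=\pi$. For every observer, there is a run with $w=0$ and arbitrarily small bias on which $\tilde\theta(t)=\pi$ at arbitrarily large times.
\end{itemize}
In particular, $\Theta_a<\pi$ if and only if $c>0$, and $\Theta_u<\pi$ if and only if $\N$ is of type I.
\end{prop}

\begin{proof}
See Appendix A.
\end{proof}

The optimal uniform accuracy therefore never lies in $[2\pi/3,\pi)$. The obstruction for type II is caused by the continuity of the estimate, since any discontinuous selection from $F(y(t))$ has error at most $2\arccos c$ at all times. Unlike the obstruction of~\cite{Bhat}, it is not removed by discrete modes or by additional memory.

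\section{Global Attitude Observer on $\SO$}

Throughout this section $c>0$. The observer first extracts a bound on the bias from the data. It then propagates finitely many hypotheses about the lift of the attitude, and follows one until the data refute it. The key property is that each hypothesis stays in the hemisphere centered at a fixed continuous lift of the true attitude, \emph{whether or not the hypothesis is correct}.

\subsection{Static Estimates and Grid}

A \emph{static estimator} assigns to each balanced $y$ a unit quaternion $Y(y)$ that is a positive multiple of a point of $\conv S(y)$, such that $\rho(Y(y))$ is Borel in $y$. By \eqref{eq:half},
\begin{equation}
Y(y)\cdot x\ge c\qquad\text{for }x\in S(y).\label{eq:Y}
\end{equation}
Its error on a run is $a(t)=d(\rho(Y(y(t))),R(t))$. Two choices are of interest, and both have $a=0$ at exact readings.

The \emph{center} is $Y=\xi/|\xi|$. By Lemma~\ref{lem:bal}, it satisfies \eqref{eq:Y} with $\mu$ in place of $c$. It is Borel because $F$ has a closed graph and $\pm\xi$ depends continuously, in the Hausdorff metric, on a set of the form \eqref{eq:half}.

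The \emph{best fit} is a Borel selection of a minimizer of $\max_ie_i(\rho(x),y)$ over $x\in F(y)$, which exists by the measurable maximum theorem. Let
\begin{equation}
s_0=\min_{u\in\Sph^2}\max_i|u\times v_i|.\label{eq:s0}
\end{equation}
By Lemma~\ref{lem:pair}, $c>0$ implies $s_0>0$. The directions predicted by the best fit and by $R$ differ by at most $2\max_ie_i(R,y)$. Thus \eqref{eq:angle} gives $s_0\sin(a/2)\le\max_ie_i(R,y)$, and so
\begin{equation}
a\le(\pi/s_0)\max_ie_i(R,y).\label{eq:fit}
\end{equation}

Fix a static estimator, a rate $\lam>0$ and a resolution $0<r\le c/6$. Let $\G\subset\Sph^3$ be a finite set of \emph{nodes} such that every point of $\Sph^3$ is within Euclidean distance $r$ of a node. All choices among nodes are made according to a fixed ordering. Put $A_g(y)=1$ if $g$ is within distance $2r$ of $F(y)$, and $A_g(y)=0$ otherwise. From \eqref{eq:c},
\begin{equation}
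A_g(y)=1\quad\Longrightarrow\quad|g\cdot x|\ge c-2r\ge4r\quad\text{for all }x\in F(y).\label{eq:gap}
\end{equation}

\subsection{Initial Mode}

The observer starts from arbitrary estimates $\bar R(0),\bar\ga(0)$, with auxiliary states $\tau(0)=0$ and $b_g(0)=0$ for $g\in\G$. In the initial mode,
\begin{equation}
\dot{\bar R}=\bar R(\W_y-\bar\ga)^\wedge,\quad\dot{\bar\ga}=0,\quad\dot\tau=\lam+\bar w+|\W_y|,\quad\dot b_g=1-A_g(y).\label{eq:init}
\end{equation}
The first jump occurs at the first time $t_1>0$ at which
\begin{equation}
\tau(t)\ge r\qquad\text{or}\qquad\min_gb_g(t)\ge ct/7.\label{eq:t1}
\end{equation}
From then on, the gains are
\begin{equation}
\Gamma=2\pi/t_1,\qquad\nu(t)=\Gamma+\bar w+|\W_y(t)|,\qquad\kappa(t)=\nu(t)/r.
\end{equation}
It will be shown that $|\ga|<\Gamma$.

\subsection{Lifting Array}

The \emph{labels} are the nodes $\ell$ with $A_\ell(y(t_1))=1$. Two labels $\ell,\ell'$ are \emph{equivalent} if $\ell\cdot x$ and $\ell'\cdot x$ have the same sign for every $x\in F(y(t_1))$. These signs are nonzero by \eqref{eq:gap}.

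For each label $\ell$ and node $g$, introduce a state $z_{\ell g}$. At $t_1$ it equals $1$ if $g$ is a label equivalent to $\ell$, and $0$ otherwise. It evolves by
\begin{equation}
\dot z_{\ell g}=\kappa\Big[A_g(y)\,H\Big(\max_{g'\in\G,\ |g'-g|\le3r}z_{\ell g'}\Big)-z_{\ell g}\Big],\label{eq:array}
\end{equation}
where $H(z)=\min\{1,\max\{0,4z-1\}\}$. Note that $H(z)=0$ for $z\le\frac14$, and $H(z)=1$ for $z\ge\frac12$. A node $g$ is \emph{active} for $\ell$ if $z_{\ell g}\ge\frac14$.

The discrete mode $\m$ is a label, chosen arbitrarily at $t_1$. The later jumps are given by
\begin{equation}
\m^+\in\operatorname*{arg\,max}_\ell\ \max_gz_{\ell g}\qquad\text{as soon as}\qquad\max_gz_{\m g}\le\tfrac14.\label{eq:jump}
\end{equation}
The output $p(t)\in\Sph^3$ of the array is defined by two cases.
\begin{itemize}
\item[(a)] If $y$ is balanced and some node $g$ active for $\m$ has $A_g(y)=1$, then $p=\pm Y(y)$, with the sign chosen so that $p\cdot g>0$.
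\item[(b)] Otherwise, $p$ is a node active for $\m$.
\end{itemize}

\subsection{Hybrid Attitude Observer}

Let $\sat$ be the nearest-point projection onto the ball of radius $\Gamma$ about the origin, and let $\bar\W=\W_y-\sat\bar\ga$. For $t\ge t_1$, the estimates are generated from $\chi\in\Re^4$ and $\zeta\in\Re^3$ by
\begin{gather}
\dot\chi=\tfrac12\chi\bar\W+\kappa(p-\chi),\label{eq:chi}\\
\dot{\bar\ga}=-4\lam\kappa\vect(\chi^*p)-2\lam(\bar\ga-\sat\bar\ga),\label{eq:bias}\\
\dot\zeta=-\lam\zeta,\qquad\bar R=\rho(\chi/|\chi|)\exp(\hat\zeta).\label{eq:out}
\end{gather}
At every jump, including the first, $\chi$ is reset to the value of $p$ in the new mode, and $\zeta$ is reset to a vector with $|\zeta|\le\pi$ that leaves $\bar R$ unchanged. The bias estimate is never reset, and the array is not reset after $t_1$. Hence $\bar R$ and $\bar\ga$ are continuous.

\begin{prop}\label{prop:obs}
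Let $c>0$, $\lam>0$ and $0<r\le c/6$. For every run and all $\bar R(0)\in\SO$, $\bar\ga(0)\in\Re^3$, the observer \eqref{eq:init}--\eqref{eq:out}, with its auxiliary states initialized as above, is defined for all $t\ge0$ and has the following properties.
\begin{itemize}
\item[(i)] The first jump occurs at $t_1\le r/\lam$, and there are at most $80/c^3$ jumps. If $t\ge t_1$ and $t_j$ is the last jump time not exceeding $t$, then
\begin{equation}
\tilde\theta(t)\le2\arccos(c-4r)+\pi e^{-\lam(t-t_j)}.\label{eq:lock}
\end{equation}
\item[(ii)] If $\N$ is of type I and $Y$ is the center, then there is exactly one jump, and for $t\ge t_1$,
\begin{equation}
\tilde\theta(t)\le2\arccos(\mu-r)+\pi e^{-\lam(t-t_1)}.\label{eq:opt}
\end{equation}
\item[(iii)] If all readings of the run are balanced, then there is exactly one jump, and $\E=\lam\tilde\theta+|\tilde\ga|$ satisfies, for $t\ge0$,
\begin{equation}
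\E(t)\le5e^{-\lam t}\E(0)+11\|w\|_t+127\,r^{-2}B_t\|a\|_t,\label{eq:iss}
\end{equation}
where $B_t=\lam+2\bar w+|\ga|+\|\W\|_t$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

The hypothesis of (iii) holds on every run for type I. By Lemma~\ref{lem:bal}, it also holds for type II on runs whose direction errors are sufficiently small. With the best fit, \eqref{eq:fit} makes the bound linear in the errors that actually occur.

With exact measurements and either static estimator, \eqref{eq:iss} reduces to $\E(t)\le5e^{-\lam t}\E(0)$. Thus the observer that tolerates these errors also has the convergence property of Proposition~\ref{prop:old}, with an exponential rate, a single jump and no boundedness assumption on $\W$ or $\dot\W$. For $\N=\{0\}$, two nonparallel reference directions give $c=1$.

The grid can be chosen with $O(r^{-3})$ nodes, so the array has $O(r^{-6})$ states. For type I the label never changes, and only its own $O(r^{-3})$ states are needed.

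\section{Examples}

The type of an error set can be found explicitly for common sensor models.

\begin{prop}\label{prop:ex}
Suppose that the reference directions are not all parallel, and let $s_0$ be given by \eqref{eq:s0}.
\begin{itemize}
\item[(i)] \emph{Bounded errors.} Let $\N=\prod_i[0,\epsilon_i]$ with every $\epsilon_i<\arccos\frac13\approx70.5^\circ$. If some $u\in\Sph^2$ satisfies $|u\cdot v_i|\ge\cos\epsilon_i$ for all $i$, then $\N$ is of type III. Otherwise it is of type I.
\item[(ii)] \emph{Faults.} Let $\N$ consist of the vectors with at most $k$ nonzero entries. If every line through the origin contains fewer than $n-2k$ of the $v_i$, counted with repetition, then $\N$ is of type I with $c=\mu=1$. Otherwise it is of type III.
\item[(iii)] \emph{Triple redundancy.} Let each direction be read by three sensors, at least two of which have error at most $\epsilon\le\pi/2$. Then $\N$ is of type I if $\sin\epsilon<\frac{\sqrt3}2s_0$, of type II if $\frac{\sqrt3}2s_0\le\sin\epsilon<s_0$, and of type III if $\sin\epsilon\ge s_0$.
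\end{itemize}
\end{prop}

\begin{proof}
See Appendix C.
\end{proof}

In (i), consider two reference lines that meet at an angle $\varphi\le\pi/2$, such as those of gravity and the magnetic field. The attitude can be tracked if and only if $\epsilon_1+\epsilon_2<\varphi$.

The count $2k$ in (ii) is familiar from secure estimation of linear systems~\cite{Fawzi}. Under that condition $a=0$ on every run. Hence, for $w=0$, both estimation errors converge exponentially to zero, however the set of faulty sensors varies in time.

Part (iii) shows that all three types occur. For two orthogonal directions, $s_0=1/\sqrt2$. A uniform settling time is lost at $\epsilon=\arcsin(\sqrt6/4)\approx37.8^\circ$, whereas eventual tracking remains possible for all $\epsilon<45^\circ$.

\section{Conclusions}

For known error sets closed under reducing errors, two obstructions govern global attitude estimation with a continuous estimate. A consistent pair a half turn apart prevents tracking altogether, and a consistent odd triple prevents a uniform settling time. A hybrid observer with a bounded number of jumps shows that there are no others, and for type I it approaches the optimal uniform accuracy as $r\to0$. For type II, we have determined $\Theta_a$ only within a factor of two, and we give no accuracy guarantee for the bias on runs with unbalanced readings. These questions remain open, as does the least state dimension needed to reach the thresholds.

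\section*{Appendix}

\subsection*{A. Proof for Proposition \ref{prop:main}}

\paragraph{Upper bounds}
These follow from Proposition~\ref{prop:obs}, whose proof does not use Proposition~\ref{prop:main}. Since there are finitely many jumps, letting $r\to0$ in \eqref{eq:lock} gives $\Theta_a\le2\arccos c$ when $c>0$. Since $t_1\le r/\lam$ on every run, \eqref{eq:opt} gives $\Theta_u\le2\arccos\mu$ for type I. By Lemma~\ref{lem:bal}, $\mu>\frac12$, so this is less than $2\pi/3$.

\paragraph{Type III}
Since $c=0$, Lemma~\ref{lem:pair} applies with $\theta=\pi$ for some $R_0=\rho(q_0)$ and $u$, and $y^\phi$ is defined for all $\phi\in\Re$. Fix any $\sigma>0$. The data $\W_y=0$, $y(t)=y^{\sigma t}$ are produced by two runs with $w=0$:
\[
R(t)=R_0,\quad\ga=0;\qquad\qquad R(t)=\exp(\sigma t\hat u)R_0,\quad\ga=-\sigma R_0^\T u.
\]
Their lifts are $q_0$ and $q(t)=\exp(\sigma tu/2)q_0$. Let $\bar q$ be a continuous lift of the common estimate. At $t=2\pi j/\sigma$, the continuous function $(\bar q\cdot q_0)(\bar q\cdot q)$ equals $(-1)^j(\bar q\cdot q_0)^2$. It therefore vanishes in each interval $[2\pi j/\sigma,2\pi(j+1)/\sigma]$. One of its factors vanishes at arbitrarily large times, and \eqref{eq:dist} proves (iii).

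\paragraph{A constraint on the estimate}
Let $c>0$. Fix an observer and a time $T$, and suppose that
\begin{equation}
\tilde\theta(t)<\pi\quad\text{for all }t\ge T\text{ on every run with }\ga=0.\label{eq:hyp}
\end{equation}
Take $y$ with $F(y)\ne\emptyset$. Let $\rho(\bar x)$ be the estimate at time $T$ for the constant data $(y,0)$. We claim that
\begin{equation}
(\bar x\cdot x)(\bar x\cdot x')(x\cdot x')>0\qquad\text{for all }x,x'\in F(y).\label{eq:merge}
\end{equation}
The expression is even in $x'$, so we may assume $x\cdot x'>0$. Write $x'=\exp(\theta u/2)x$ with $0\le\theta<\pi$. Let $\phi(t)$ equal $\theta$ on $[0,T]$, then decrease to zero at the rate $\bar w$, and then remain zero.

Consider the motions with lifts $x$ and $\exp(\phi(t)u/2)x$, each with $\ga=0$ and $w=-\W$. By Lemma~\ref{lem:pair}, both are runs with $\W_y=0$ and with the reading $y$ for $t\le T$ and $y^{\phi(t)}$ for $t>T$. By causality, their common estimate has a lift $\bar q$ with $\bar q(T)=\bar x$. By \eqref{eq:hyp}, the inner product of $\bar q$ with each of the two lifts has a constant nonzero sign on $[T,\infty)$. The two lifts eventually coincide, so the signs agree. Evaluating them at $T$ gives \eqref{eq:merge}.

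\paragraph{Type II}
Multiply \eqref{eq:merge} over the three pairs of an odd triple in $F(y)$. The factors containing $\bar x$ form a square, which contradicts \eqref{eq:odd}. Hence \eqref{eq:hyp} fails for every observer and every $T$, and $\Theta_u=\pi$.

Next, two attitudes at distance $2\arccos c$ are consistent with one reading. Bodies resting at these attitudes can produce the same data, so the triangle inequality gives $\Theta_a\ge\arccos c$.

\paragraph{Type I}
If \eqref{eq:hyp} fails, the worst error after $T$ is $\pi$. If it holds, then for each balanced $y$, \eqref{eq:merge} shows that $\bar x\cdot x$ has a constant sign on $S(y)$, which we take to be positive. Then
\[
0<\min_{x\in S(y)}\bar x\cdot x\le\bar x\cdot\xi(y)\le|\xi(y)|.
\]
On the run resting at a minimizer, $\tilde\theta(T)\ge2\arccos|\xi(y)|$. In either case, $\sup_{t\ge T}\sup_{\text{runs}}\tilde\theta(t)\ge2\arccos\mu$. Since $T$ is arbitrary, $\Theta_u\ge2\arccos\mu$.\qed

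\subsection*{B. Proof for Proposition \ref{prop:obs}}
\setcounter{paragraph}{0}

\paragraph{Bound on the bias}
Let $q$ be a lift of $R$. A node $g$ within $r$ of $q(0)$ has $b_g=0$ for as long as $|q(t)-q(0)|\le r$. Since $\dot\tau\ge\lam$, the time $t_1$ is well defined and $0<t_1\le r/\lam$.

If the first condition of \eqref{eq:t1} holds at $t_1$, then $r\le B_{t_1}t_1$. If the second holds, then $q$ has moved by more than $r$, and the same inequality follows. Since $r\le\frac16$, we obtain, for $t\ge t_1$,
\begin{equation}
2\lam\le\Gamma\le\nu(t)\le7B_t/r,\qquad6\nu(t)\le\kappa(t)\le7B_t/r^2.\label{eq:gains}
\end{equation}

By continuity, some node $g$ has $b_g(t_1)\le ct_1/7$. Let $q^\circ(t)=q(0)\exp(-\ga t/2)$. Then
\[
\tfrac d{dt}(q-q^\circ)=-\tfrac12(q-q^\circ)\ga+\tfrac12q(\W_y-w).
\]
The first term on the right is orthogonal to $q-q^\circ$ by \eqref{eq:skew}, so $|q-q^\circ|\le\tau/2\le r/2$ on $[0,t_1]$.

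Suppose that $|\ga|t_1\ge2\pi$. We have $|g\cdot q^\circ(t)|\le|\cos(|\ga|t/2+\phi_0)|$ for some $\phi_0$. Whenever the right side is less than $c/2$, we get $|g\cdot q|<c/2+r/2\le c-2r$, and so $A_g=0$ by \eqref{eq:gap}. This happens on a set of measure at least $c$ in each phase interval of length $\pi$. The total phase $|\ga|t_1/2$ is at least $\pi$, so complete intervals cover at least half of it. Thus $b_g(t_1)\ge ct_1/(2\pi)>ct_1/7$, a contradiction. Therefore $|\ga|<\Gamma$, and for $t\ge t_1$,
\begin{equation}
|\W|\le\nu,\qquad|\bar\W|\le\nu,\qquad|\W-\bar\W|=|\sat\bar\ga-\ga-w|\le\min\{2\nu,\ |\tilde\ga|+|w|\}.\label{eq:speeds}
\end{equation}

\paragraph{Location of the active nodes}
The right side of \eqref{eq:array} is Lipschitz in $z$, with locally bounded measurable coefficients, and does not involve $\m,\chi,\bar\ga$. Hence there is a unique solution on $[t_1,\infty)$, and its entries stay in $[0,1]$.

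In this step and the next, we use the time variable $s=\int_{t_1}^t\kappa$, which ranges over $[0,\infty)$. By \eqref{eq:speeds}, $|dq/ds|\le r/2$. So $q$ moves by at most $r$ over an interval of length $2$.

For a label $\ell$, let $q_\ell$ be the continuous lift of $R$ with $\ell\cdot q_\ell>0$ at $s=0$. We claim that
\begin{equation}
g\text{ is active for }\ell\text{ at time }s\quad\Longrightarrow\quad g\cdot q_\ell(s)\ge c-3r.\label{eq:safe}
\end{equation}
First assume that, at all times before $s$, every node active for $\ell$ has a positive inner product with $q_\ell$. Let $g$ be active at $s$. There are two cases.

If the input $A_gH(\cdot)$ in \eqref{eq:array} is positive at some $s'\in[\max\{0,s-2\},s)$, then at that time $A_g=1$ and some node within $3r$ of $g$ is active. Hence $g\cdot q_\ell(s')>-3r$, and \eqref{eq:gap} improves this to $g\cdot q_\ell(s')\ge c-2r$.

Otherwise, $z_{\ell g}$ decays at unit rate on that interval. Since $e^{-2}<\frac14$, this forces $s<2$ and $z_{\ell g}=1$ at time $0$. Then $g$ is equivalent to $\ell$, and $g\cdot q_\ell(s')\ge c-2r$ holds with $s'=0$.

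In both cases $|q_\ell(s)-q_\ell(s')|\le r$, which gives \eqref{eq:safe} at $s$. Finally, the times at which some active node has $g\cdot q_\ell\le0$ form a closed set. If it were nonempty, the argument above would give a contradiction at its least element. This proves \eqref{eq:safe} for all $s$.

\paragraph{Survival of a label}
Call $\ell$ \emph{correct} if it is equivalent to a node $g_0$ within $r$ of $q_\ell(0)$. A correct label exists, since a node within $r$ of $q(0)$ is one.

If $y(t_1)$ is balanced, every label $\ell$ is correct. Indeed, let $S$ be the half of $F(y(t_1))$ that contains $q_\ell(0)$. The label is within $2r$ of some $x\in F(y(t_1))$, and \eqref{eq:gap} gives $x\cdot q_\ell(0)\ge c-4r>0$, so $x\in S$. By \eqref{eq:half}, both $\ell$ and any node within $r$ of $q_\ell(0)$ have a positive inner product with every point of $S$. They are therefore equivalent.

We show that for a correct label $\ell$,
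\begin{equation}
\text{at every time, some node }g\text{ has }z_{\ell g}\ge\tfrac12\text{ and }A_g=1.\label{eq:live}
\end{equation}
For $j\ge1$, choose a node $g_j$ within $r$ of $q_\ell(2j)$. For $j\ge0$, we have $|g_j-g_{j+1}|\le3r$, and $A_{g_j}=A_{g_{j+1}}=1$ on $[2j,2j+2]$. Suppose that $z_{\ell g_j}(2j)\ge\frac12$, as is true for $j=0$. On this interval $dz_{\ell g_j}/ds\ge H(z_{\ell g_j})-z_{\ell g_j}$, so $z_{\ell g_j}$ stays at least $\frac12$. Consequently $dz_{\ell g_{j+1}}/ds=1-z_{\ell g_{j+1}}$ there, and $z_{\ell g_{j+1}}(2j+2)\ge1-e^{-2}>\frac12$. Induction gives \eqref{eq:live}.

\paragraph{Number of jumps}
By \eqref{eq:live}, the label selected in \eqref{eq:jump} has $\max_gz_{\ell g}\ge\frac12$. Thus each jump is followed by flow, and the current label always has an active node. Once $\max_gz_{\ell g}\le\frac14$, the states of $\ell$ satisfy $\dot z_{\ell g}=-\kappa z_{\ell g}$ forever. Equivalent labels have identical states, so no equivalence class is selected twice.

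By \eqref{eq:gap}, inequivalent labels are at distance at least $2(c-2r)>c$. Balls in $\Re^4$ of radius $c/2$ about such labels are disjoint and lie in the shell $1-c/2\le|x|\le1+c/2$. The number of jumps is therefore at most
\[
\frac{(1+c/2)^4-(1-c/2)^4}{(c/2)^4}=\frac{64+16c^2}{c^3}\le\frac{80}{c^3}.
\]
If $y(t_1)$ is balanced, the first label is correct and no further jump occurs. If all readings are balanced, \eqref{eq:live} also shows that $p$ is always given by case (a).

\paragraph{Attitude error}
Between jumps, write $q=q_\m$. In case (b), $p\cdot q\ge c-3r$ by \eqref{eq:safe}. In case (a), choose the sign of $S(y)$, and with it that of $Y(y)$, so that $q\in S(y)$. The node $g$ is within $2r$ of some $x\in F(y)$. By \eqref{eq:safe}, $x\cdot q\ge c-5r>0$, so $x\in S(y)$. Then \eqref{eq:Y} gives $Y\cdot g\ge c-2r>0$. Hence the sign in (a) is well defined, $p=Y$, and $p\cdot q\ge c$. For the center, $p\cdot q\ge\mu$.

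The signal $p$ is measurable and does not depend on $\chi,\bar\ga$. So \eqref{eq:chi}--\eqref{eq:bias} are locally Lipschitz equations with measurable inputs. By \eqref{eq:skew}, $\frac d{dt}|\chi|\le\kappa(1-|\chi|)$, and so $|\chi|\le1$. The right side of \eqref{eq:bias} then has linear growth, which excludes finite escape. From \eqref{eq:skew} and \eqref{eq:speeds},
\[
\tfrac d{dt}(\chi\cdot q)=\tfrac12\chi\cdot\big(q(\W-\bar\W)\big)+\kappa(p\cdot q-\chi\cdot q)\ge\kappa(p\cdot q-r-\chi\cdot q).
\]
Since $\chi=p$ just after a jump, we obtain $\chi\cdot q\ge c-4r>0$, and in the setting of (ii), $\chi\cdot q\ge\mu-r$. In particular $\chi\ne0$, so $\bar R$ is well defined. By \eqref{eq:dist}, \eqref{eq:out} and $|\chi|\le1$,
\[
\tilde\theta\le2\arccos(\chi\cdot q)+|\zeta|.
\]
This proves (i) and (ii).

\paragraph{Stability proof}
Suppose that all readings are balanced, and let $t\ge t_1$. Since $\rho(p)=\rho(Y)$ and $p\cdot q>0$, we have $|p-q|\le a/2$. Define
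\[
\delta=|\chi-q|,\qquad h=\chi^*q,\qquad\eta=\bar\ga-\ga-4\lam\vect h.
\]
Then $|\vect h|\le|h-1|=\delta$ and $|\tilde\ga|\le|\eta|+4\lam\delta$. The differential inequalities below hold almost everywhere. From
\[
\tfrac d{dt}(\chi-q)=\tfrac12(\chi-q)\bar\W+\tfrac12q(\bar\W-\W)+\kappa(p-q)-\kappa(\chi-q),
\]
together with \eqref{eq:skew} and \eqref{eq:speeds}, we get
\begin{equation}
\dot\delta\le-(\kappa-2\lam)\delta+\tfrac12\big(|\eta|+|w|+\kappa a\big).\label{eq:ddelta}
\end{equation}
Next,
\[
\dot h=\tfrac12(\W-\bar\W)+\tfrac12\big((h-1)\W-\bar\W(h-1)\big)+\kappa(p^*q-h).
\]
Substitute this into $\dot\eta$, and use \eqref{eq:bias} with $\chi^*p=h+\chi^*(p-q)$ and $\W-\bar\W=\sat\bar\ga-\ga-w$. The terms $\kappa\vect h$ and the explicit terms $\sat\bar\ga$ cancel, leaving
\[
\dot\eta=-2\lam(\bar\ga-\ga)+2\lam w-4\lam\kappa\vect\big(p^*q+\chi^*(p-q)\big)-2\lam\vect\big((h-1)\W-\bar\W(h-1)\big).
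\]
Here $\bar\ga-\ga=\eta+4\lam\vect h$ and $|\vect(p^*q)|\le|p-q|$. Using $|\chi|\le1$, \eqref{eq:speeds} and $2\lam\le\nu$, we obtain
\begin{equation}
\tfrac d{dt}|\eta|\le-2\lam|\eta|+8\lam\nu\delta+2\lam|w|+4\lam\kappa a.\label{eq:deta}
\end{equation}

Let $\V=|\eta|+2\lam\delta$. By \eqref{eq:gains}, $\kappa-4\nu-2\lam\ge\lam$, so \eqref{eq:ddelta} and \eqref{eq:deta} give
\[
\dot\V\le-\lam\V+3\lam|w|+5\lam\kappa a.
\]
At the jump, $\delta\le a/2$ and $\tilde\ga=\tilde\ga(0)$, so $\V(t_1)\le|\tilde\ga(0)|+3\lam a(t_1)$. Therefore
\begin{equation}
\V(t)\le e^{-\lam(t-t_1)}|\tilde\ga(0)|+3\|w\|_t+\big(3\lam+35r^{-2}B_t\big)\|a\|_t.\label{eq:V}
\end{equation}
The angle between $\chi$ and $q$ is acute, and its sine is at most $\delta$. Hence $\tilde\theta\le\pi\delta+|\zeta|$, and
\begin{equation}
\E\le\lam|\zeta|+|\eta|+(4+\pi)\lam\delta\le\lam|\zeta|+3.6\,\V.\label{eq:EV}
\end{equation}

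In the initial mode, $\bar RR^\T$ has angular speed $|\tilde\ga(0)+w|$. Since $\lam t_1\le r$,
\[
\lam\tilde\theta(t)\le\lam\tilde\theta(0)+r|\tilde\ga(0)|+r\|w\|_t\qquad\text{for }t\le t_1,
\]
which proves \eqref{eq:iss} on $[0,t_1]$. Also, $|\zeta(t_1)|\le\tilde\theta(t_1)+a(t_1)$, and $\zeta$ decays at the rate $\lam$. Combining these bounds with \eqref{eq:V} and \eqref{eq:EV} gives, for $t\ge t_1$,
\[
\E(t)\le e^r(3.6+r)e^{-\lam t}\E(0)+(10.8+r)\|w\|_t+\big(11.8\lam+126r^{-2}B_t\big)\|a\|_t.
\]
Since $r\le\frac16$ and $\lam\le B_t$, this implies \eqref{eq:iss}.\qed

\subsection*{C. Proof for Proposition \ref{prop:ex}}
\setcounter{paragraph}{0}

\paragraph{Bounded errors}
Lemma~\ref{lem:pair} with $\theta=\pi$ shows that $c=0$ exactly when the stated $u$ exists. It remains to produce such a $u$ from an odd triple $x_1,x_2,x_3\in F(y)$.

Change signs so that all three inner products are negative, and write $x_j\cdot x_l=-\beta_j\beta_l$ for $j\ne l$, with $\beta_j>0$. Let $\omega_j=\alpha/(1+\beta_j^2)$, where $\alpha$ is chosen so that $\sum\omega_j=1$. The Gram matrix of the vectors $\sqrt{\omega_j}\,x_j$ is $\alpha I$ minus a positive semidefinite matrix of rank one. Its eigenvalues are thus $\alpha,\alpha,\sigma$, with $2\alpha+\sigma=1$ and $0\le\sigma\le\frac13$. Hence, for some orthonormal $f_1,f_2,f_3\in\Re^4$,
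\[
\textstyle\sum_j\omega_jx_jx_j^\T=\alpha f_1f_1^\T+\alpha f_2f_2^\T+\sigma f_3f_3^\T.
\]
The quaternions $u=f_2f_1^*$ and $u'=f_3f_1^*$ are pure and orthonormal. Since $\rho(x)$ is a linear function of $xx^\T$, and $\rho(u)=2uu^\T-I$,
\[
M\triangleq\textstyle\sum_j\omega_j\rho(x_j)=\big(2\alpha uu^\T+\sigma(2u'u'^\T-I)\big)\rho(f_1).
\]
Consistency gives $y_i\cdot M^\T v_i\ge\cos\epsilon_i$, and so
\[
\cos^2\epsilon_i\le|M^\T v_i|^2=(1-2\sigma)^2(u\cdot v_i)^2+\sigma^2|u\times v_i|^2\le\max\{(u\cdot v_i)^2,\tfrac19\}.
\]
The last step uses convexity in $\sigma\in[0,\frac13]$. As $\cos\epsilon_i>\frac13$, we conclude that $|u\cdot v_i|\ge\cos\epsilon_i$ for all $i$.

\paragraph{Faults}
Two attitudes consistent with one reading agree on at least $n-2k$ reference directions. Under the stated condition, two of these are nonparallel, so the attitudes coincide. Each nonempty $F(y)$ is then an antipodal pair, and $c=\mu=1$.

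Otherwise, at most $2k$ directions lie off some line $\Re u$. Split their indices into two sets of size at most $k$. Let $e$ and $e'$ equal $\pi$ on the respective sets and zero elsewhere. Then \eqref{eq:pair} holds with $\theta=\pi$, so $c=0$.

\paragraph{Triple redundancy}
If two attitudes are consistent with one reading, then for each direction some sensor has error at most $\epsilon$ for both. Their predicted directions therefore differ by at most $2\epsilon$. The converse follows by letting all three sensors report a midpoint. By \eqref{eq:angle}, this condition reads $\sin\frac\theta2\max_i|u\times v_i|\le\sin\epsilon$. Hence $c=0$ if $\sin\epsilon\ge s_0$, and $c^2=1-\sin^2\epsilon/s_0^2$ otherwise.

For an odd triple in $F(y)$, signed so that all inner products are negative, we have $0\le|x_1+x_2+x_3|^2\le3-6c$. So there is no odd triple if $c>\frac12$, that is, if $\sin\epsilon<\frac{\sqrt3}2s_0$.

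If $\sin\epsilon\ge\frac{\sqrt3}2s_0$, take a minimizer $u$ in \eqref{eq:s0} and the rotations about $u$ by $0$, $2\pi/3$ and $4\pi/3$. Their lifts have inner products $\frac12,\frac12,-\frac12$, so they form an odd triple. Their predicted directions differ pairwise by at most $2\epsilon$. For each direction, let the $j$-th sensor report the midpoint of the predictions of the two rotations other than the $j$-th. Each rotation then has two sensors within $\epsilon$ of its prediction, so all three are consistent with this reading.\qed

\end{document}
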